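# Optimal order of the minimax exact penalty for nonconvex interval-valued multitime control problems with convex constraints

Claude

*Autonomous unpublished manuscript*

Known exactness results for the minimax penalty in multitime control rest on Lagrange multipliers and on convexity or invexity of the cost. This paper determines how much exactness survives without them. The problems considered have $q\geqslant2$ times, $C^1$ data, a Lipschitz interval-valued cost, affine dynamics that are surjective in the control, and bounded convex constraints satisfying Slater's condition. The minimax penalty, weighted at the two prescribed corners, becomes exact when its power of order $1/(q+2)$ is added. The main result is that no larger order works for the whole class, even with affine constraints. For convex costs the optimal order is $1/(q+1)$. The main lower bound is built from Behrend's progression-free sets. The same construction shows that the exponent in Müller's truncation theorem for gradients is optimal.

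**Key words:** interval-valued multitime control problem, minimax exact penalty function, LU-optimal solution, Hölder error bound, truncation of gradients, progression-free set

## 1. Introduction

When only bounds are known for the cost of a process, it is natural to minimize an interval and to compare intervals through both endpoints (Wu [17]). If the process evolves in several time variables under a first-order PDE, one obtains an interval-valued multitime control problem. An exact penalty method moves its constraints into the objective without changing the optimal solutions.

The minimax penalty, which charges the largest violation, goes back to Bandler and Charalambous [2]. Jayswal and Preeti [10] applied it to convex multitime variational problems. Antczak [1] treated interval-valued multitime control problems, assuming invexity and piecewise smooth Lagrange multipliers. He also gave a non-invex example in which exactness fails because a cubic cost outgrows the penalty. This leaves open what happens when growth is no obstacle. In one time variable, Dolgopolik and Fominyh [5] penalize the dynamics exactly without convexity. In finite dimensions, a fractional power of the violation may be exact when the violation itself is not (Warga [16], Luo and Pang [11]).

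Our aim is to find the best such power in the multitime case. We drop invexity and multipliers and use the hypotheses (H1)–(H4) below: surjective affine dynamics, bounded convex constraints, Slater's condition, and a Lipschitz $C^1$ cost. The answer is as follows.

| Cost | Largest order that is always exact | Parameter of the ordinary penalty for accuracy $\varepsilon$ |
|---|---|---|
| convex | $1/(q+1)$ | $\varepsilon^{-q}$ |
| not necessarily convex | $1/(q+2)$ | $\varepsilon^{-(q+1)}$ |

All four exponents are optimal over the class. In the nonconvex lower bound, the number of states grows as the order approaches $1/(q+2)$.

The closest earlier estimate is due to Müller [12]; see also Gallenmüller [6]. Let $K$ be a compact convex set of matrices and let $\gamma>0$ be small. A map $x$ on $\mathbb R^q$ can be changed on a set of measure at most
$$C\gamma^{-(q+1)}\int\operatorname{dist}(\nabla x,K) \tag{1}$$
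so that its gradient lies within $\gamma$ of $K$. Our upper bound adapts the variable-radius averaging behind (1). The lower bounds are the main contribution. In particular, Theorem 3 shows that the exponent in (1) cannot be lowered, which to our knowledge is new. Optimal truncation exponents for two classes of polyconvex sets appear in [8].

Two ideas come from other areas. Using Behrend's sets [3] to make a few violations expensive to remove is due to Ruzsa and Szemerédi [14]. Step 2 of Lemma 2 is a stability argument in the manner of Hyers [9] and of Blum, Luby and Rubinfeld [4].

## 2. Preliminaries and the interval-valued multitime control problem

For compact intervals, $[a^L,a^U]\preceq_{LU}[b^L,b^U]$ means $a^L\leqslant b^L$ and $a^U\leqslant b^U$. We write $\prec_{LU}$ if, in addition, the intervals differ. The ball of radius $r$ about the origin is $B_r$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$.

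Let $q\geqslant2$, $\Omega=[0,1]^q$, $t_0=(0,\dots,0)$ and $t_1=(1,\dots,1)$. A pair $z=(x,u)$ is *admissible* if the state $x:\Omega\to\mathbb R^n$ is Lipschitz and piecewise $C^1$ with prescribed values at $t_0$ and $t_1$, and the control $u:\Omega\to\mathbb R^{n'}$ is bounded and piecewise continuous. Over such pairs we consider
$$
\begin{aligned}
&\min\ F(z)=[F^L(z),F^U(z)]=\Big[\int_\Omega f^L(t,z)\,dt,\ \int_\Omega f^U(t,z)\,dt\Big]\\
&\text{s.t. }\ \nabla x=H(t,z),\qquad G_j(t,z)\leqslant0,\quad j=1,\dots,m.
\end{aligned}\tag{P}
$$
An admissible pair satisfying the constraints almost everywhere is *feasible*. We assume:

- **(H1)** $H=H_0(t)+H_1(t)x+H_2(t)u$ with $C^1$ coefficients, and every $H_2(t):\mathbb R^{n'}\to\mathbb R^{n\times q}$ is onto.
- **(H2)** Each $G_j$ is $C^1$ and convex in $z$, and $\{(t,z):\max_jG_j(t,z)\leqslant0\}$ is bounded.
- **(H3)** There are $\delta>0$ and a feasible $z^S$ with $G_j(t,z^S(t))\leqslant-\delta$ for all $t$ and $j$.
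- **(H4)** The integrands $f^L\leqslant f^U$ are $C^1$ and have bounded derivatives in $z$.

The basic case of (H1) is $\nabla x=u$. These hypotheses neither contain nor are contained in those of [1].

The minimax penalty term is
$$\Pi(z)=\int_\Omega w\,p\,dt,\qquad p=\max_{j,\alpha,\beta}\big\{G_j^+(t,z),\ |\partial_\beta x^\alpha-H^\alpha_\beta(t,z)|\big\},$$
where $w(t)=1+|t-t_0|^{1-q}+|t-t_1|^{1-q}$. This integrable weight lets the penalty see the corner conditions, since a point value can be altered by an arbitrarily small change in $W^{1,1}$. Our lower bounds hold for every weight that is locally bounded in the interior, including $w\equiv1$.

For $0<\theta\leqslant1$ and $c>0$, the penalized problem is to minimize
$$P_{\theta,c}(z)=F(z)+c\big(\Pi(z)+\Pi(z)^\theta\big)$$
over all admissible pairs. For $\theta=1$ this is the penalty function of [1] with parameter $2cw(\cdot)$.

**Definition 1.** *A feasible $\bar z$ is LU-optimal in (P) if no feasible $z$ satisfies $F(z)\prec_{LU}F(\bar z)$. LU-optimality for $P_{\theta,c}$ is defined in the same way among admissible pairs. The penalty is exact of order $\theta$ if the two sets of LU-optimal solutions coincide for all sufficiently large $c$.*

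Besides the Hardy–Littlewood maximal inequality, we use three classical facts.

- **(F1)** (Behrend [3]) For every $N\geqslant2$ there is $\mathcal B\subset\{1,\dots,N\}$ of density $\nu=|\mathcal B|/N\geqslant e^{-C\sqrt{\log N}}$ in which $b_0+b_2=2b_1$ implies $b_0=b_1=b_2$.
- **(F2)** (Nečas' inequality, see [7, Ch. I]) If $W\in L^2(Q)$ on an open box $Q$ has mean $\overline W$, then $\|W-\overline W\|_{L^2(Q)}\leqslant C_Q\|\nabla W\|_{H^{-1}(Q)}$.
- **(F3)** (Stein [15, Ch. VI, Theorem 2]) Every nonempty closed subset of a Euclidean space has a regularized distance $\Delta$. It is comparable to the distance from the set, and off the set it is smooth with bounded gradient. The constants depend only on the dimension. In particular, $\Delta^2$ is $C^1$.

## 3. Minimax exact penalty function of fractional order

We first prove the positive result.

**Theorem 1.** *Under (H1)–(H4), the penalty is exact of order $\theta=1/(q+2)$. If $f^L$ and $f^U$ are convex in $z$, it is exact of order $\theta=1/(q+1)$. In each case there is $C$ such that every admissible $z$ admits a feasible $\hat z$ with*
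$$F(\hat z)\preceq_{LU}F(z)+C\big(\Pi(z)+\Pi(z)^\theta\big). \tag{2}$$

**Proof.** Exactness follows from (2) by the usual argument (cf. Ye [18]). For $c>C$, every infeasible pair is strictly improved in both endpoints of $P_{\theta,c}$ by a feasible one, and $P_{\theta,c}=F$ on feasible pairs.

To prove (2), let $\epsilon=\Pi(z)>0$ and $\gamma=\epsilon^\theta$. Following Robinson [13], put pointwise
$$z'=z^S+\frac{\delta}{\delta+p}(z-z^S).$$
By convexity, $G_j(t,z')\leqslant0$. Hence
$$|z'|\leqslant C,\qquad |z-z'|\leqslant Cp,\qquad |z|+|\nabla x|\leqslant C(1+p). \tag{3}$$
If $\gamma$ exceeds a small fixed constant, $\hat z=z^S$ satisfies (2). So let $\gamma$ be small. In both cases $\epsilon\leqslant\gamma^{q+1}$.

*Step 1: repair by averaging.* Let $r:\Omega\to(0,2\gamma]$ be smooth with $|\nabla r|\leqslant\gamma$. Define
$$Tv(t)=\int_\Omega v\big(t+r(t)(\tau-t)\big)\,d\tau .$$
This is the mean of $v$ over a cube $Q_t\subset\Omega$ of side $r(t)$ containing $t$. We claim that if $Tp\leqslant\gamma$, then some feasible $\hat z$ satisfies
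$$|\hat z-Tz'|\leqslant C\gamma. \tag{4}$$

The function $Tx$ is $C^1$ and $Tu$ is continuous. Differentiation and (3) give
$$\nabla Tx=T\nabla x+O(\gamma)=H(t,Tz)+O(\gamma),\qquad Tz=Tz'+O(\gamma).$$
Jensen's inequality gives $G_j(t,Tz')\leqslant C\gamma$. For $i=0,1$, integration along rays from $t_i$ gives
$$|Tx(t_i)-x(t_i)|\leqslant C\int_{Q_{t_i}}|\nabla x|\,|t-t_i|^{1-q}dt\leqslant C(\gamma+\epsilon).$$

Add to $Tx$ an affine function of size $O(\gamma)$ that restores the corner values. Then change $Tu$ by $O(\gamma)$, using a continuous right inverse of $H_2$, so that the PDE holds. The new pair has $G_j\leqslant C\gamma$. Its convex combination with $z^S$, with weight $C\gamma/\delta$ on $z^S$, is feasible and satisfies (4).

*Step 2: convex costs.* Take $r\equiv\gamma$. Then $Tp\leqslant\epsilon\gamma^{-q}\leqslant\gamma$. For $f\in\{f^L,f^U\}$, the function $v=f(\cdot,z')$ is bounded, and Jensen's inequality gives $f(t,Tz')\leqslant Tv+C\gamma$. Also $\int Tv=\int v+O(\gamma)$, since $\int Tv$ is an average of means of $v$ over subcubes of side $1-\gamma$. With (3) and (4), this proves (2).

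*Step 3: general costs.* Call a cube $Q\subset\Omega$ of side $r_Q$ *bad* if $\int_Qp>\gamma r_Q^q$. Bad cubes have $r_Q<\gamma$. Put
$$r_0(t)=\sup_{Q\text{ bad}}\big(r_Q-\gamma\operatorname{dist}(t,Q)\big)^+,$$
with $r_0=0$ if there are none. This function is $\gamma$-Lipschitz. Where $r_0>0$, the maximal function of $p1_\Omega$ exceeds $\gamma^{q+1}/C$. Therefore
$$|\{r_0>0\}|\leqslant C\gamma^{-q-1}\epsilon=C\gamma .$$

For $0<\eta\leqslant\gamma$, choose a smooth $r$ with $r_0<r\leqslant r_0+\eta$ and $|\nabla r|\leqslant\gamma$. No $Q_t$ is bad, so $Tp\leqslant\gamma$. As $\eta\to0$, $Tz'\to z'$ boundedly almost everywhere on $\{r_0=0\}$. Hence $\|Tz'-z'\|_{L^1}\leqslant C\gamma$ for small $\eta$. By (3) and (4), $\|\hat z-z\|_{L^1}\leqslant C\gamma$, and (H4) gives (2). ∎

The main result is that the order $1/(q+2)$ cannot be raised.

**Theorem 2.** *Let $q\geqslant2$ and $1/(q+2)<\theta\leqslant1$. There is a problem (P) satisfying (H1)–(H4), with every $G_j$ affine in $z$, which has an LU-optimal solution that is not LU-optimal for $P_{\theta,c}$ for any $c>0$. The dimensions of the problem depend on $q$ and $\theta$.*

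The proof takes four lemmas. Lemma 1 gives linear constraints for which a violation in a region of diameter $O(1/N)$ lowers a linear cost by $N^{-o(1)}$. The coefficient of that cost oscillates too fast to be used in $C^1$ data. Lemmas 2 and 3 let auxiliary controls generate it instead, which is where nonconvexity enters. Lemma 4 combines the two parts.

**Definition 2.** *A bounded real or complex function $Z$ on an open set is a $\kappa$-wave in direction $v$ if $|\nabla x-Zv|\leqslant\kappa$ almost everywhere for some Lipschitz function $x$, called its potential.*

Every bounded continuous function of $v\cdot y$ is a $0$-wave in direction $v$. With $e_{q+1}=e_1$, put
$$v_{\beta l}=e_{\beta+1}+l\,e_\beta,\qquad\beta=1,\dots,q,\quad l=0,1,2.$$
Real functions $d=(d_{\beta l})$ and $a=(a_\beta)$ form a *$\kappa$-system* if $d_{\beta l}$ and $a_\beta$ are $\kappa$-waves in directions $v_{\beta l}$ and $e_\beta$, respectively, and
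$$a_\beta-d_{\beta0}-d_{\beta1}-d_{\beta2}\leqslant\kappa\qquad\text{for all }\beta. \tag{5}$$

Fix an even smooth probability density $\rho_0$ supported in $B_{1/1000}$. Given $N$, take $\mathcal B$ and $\nu$ from (F1), and put $h=1/(10N)$ and $\rho(y)=N^q\rho_0(Ny)$. Let $\mu_{\beta l}$ be the average over $b\in\mathcal B$ of the uniform probability measures on the discs $B_{1/4}\cap\{v_{\beta l}\cdot y=hb\}$. Define
$$g_{\beta l}=\nu\,\mu_{\beta l}*\rho .$$
A set of diameter $O(1/N)$ has $\mu_{\beta l}$-measure $O(N^{-q}/\nu)$, so $0\leqslant g_{\beta l}\leqslant C$. From now on, constants never depend on $N$.

**Lemma 1.** *(i) Every $\kappa$-system on $B_1$ satisfies*
$$\int g\cdot d\geqslant\nu\Big(\sum_\beta(a_\beta*\rho)(0)-CN\kappa\Big).$$

*(ii) There is a smooth $0$-system $(\tilde d,\tilde a)$ on $\mathbb R^q$, with entries bounded by $3q+2$, such that $\int g\cdot\tilde d=-3q\nu$. Moreover, $\sum_\beta\tilde a_\beta\geqslant-3q$ everywhere, and $\sum_\beta\tilde a_\beta\geqslant0$ outside $[-h,h]^q$.*

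**Proof.** (i) Suppose $\nabla x=Zv+Y$ with $|Y|\leqslant\kappa$, and let $e\perp v$ be a unit vector. Equality of mixed derivatives gives
$$|v|^2\partial_eZ=\partial_v(Y\cdot e)-\partial_e(Y\cdot v).$$
So each mollified wave varies by at most $CN\kappa$ on any hyperplane section of $B_{1/4}$ orthogonal to its direction.

Fix $\beta$. The point $y^b=hb\,e_{\beta+1}$ lies on the three hyperplanes $v_{\beta l}\cdot y=hb$ and on $y_\beta=0$. Using (5),
$$
\begin{aligned}
\frac1\nu\sum_l\int g_{\beta l}d_{\beta l}&\geqslant\frac1{|\mathcal B|}\sum_{b,l}(d_{\beta l}*\rho)(y^b)-CN\kappa\\
&\geqslant\frac1{|\mathcal B|}\sum_b(a_\beta*\rho)(y^b)-CN\kappa\geqslant(a_\beta*\rho)(0)-CN\kappa .
\end{aligned}
$$
Now sum over $\beta$.

(ii) Let $\varphi_0$ be a cutoff equal to $1$ on $[-\frac1{20},\frac1{20}]$ and supported in $[-\frac1{10},\frac1{10}]$. Let $\varphi_1$ be a cutoff equal to $1$ on $[-\frac15,\frac15]$ and supported in $[-1,1]$. Put
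$$\tilde d_{\beta l}=3q+2-(3q+3)\sum_{b\in\mathcal B}\varphi_0\Big(\frac{v_{\beta l}\cdot y}{h}-b\Big),\qquad \tilde a_\beta=3q-(3q+3)\varphi_1\Big(\frac{y_\beta}{h}\Big).$$
Then $\tilde d_{\beta l}\geqslant-1$, with equality on the support of $g_{\beta l}$, and $-3\leqslant\tilde a_\beta\leqslant3q$. If some $|y_\beta|\geqslant h$, then $\sum\tilde a_\beta\geqslant3q-3(q-1)>0$.

It remains to check (5) with $\kappa=0$. If $\tilde d_{\beta l}=3q+2$ for some $l$, then $\sum_l\tilde d_{\beta l}\geqslant3q\geqslant\tilde a_\beta$. Otherwise there are $b_l\in\mathcal B$ with $|v_{\beta l}\cdot y/h-b_l|\leqslant\frac1{10}$. Since $v_{\beta0}+v_{\beta2}=2v_{\beta1}$, the integer $b_0+b_2-2b_1$ is zero, so $b_0=b_1=b_2$. Since $v_{\beta1}-v_{\beta0}=e_\beta$, we get $|y_\beta|\leqslant h/5$. Thus $\tilde a_\beta=-3\leqslant\sum_l\tilde d_{\beta l}$. ∎

Now fix an integer $k\geqslant1$ and let $N=D^k$, where $D$ is a large integer. In Lemmas 2–4, constants depend only on $q$ and $k$.

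For each $v\in\{e_1,\dots,e_q,e_1+\dots+e_q\}$, fix a unit vector $v'\perp v$. Let $\Xi$ be the indexed family of all vectors $D^jv$ and $D^jv+v'$ with $0\leqslant j\leqslant k$. For $Z=(Z_\xi)\in\mathbb C^\Xi$, write $Z_{j\beta}=Z_{D^je_\beta}$. Put $L=100q$.

**Lemma 2.** *There is $\epsilon_0>0$ with the following property. Let $0<\epsilon\leqslant\epsilon_0/D$, and let each $Z_\xi$ be an $(\epsilon/N)$-wave in direction $\xi/|\xi|$ on $B_L$. Suppose that a measurable $\vartheta:B_L\to\mathbb R^q$ satisfies*
$$\|\vartheta-y\|_{L^2(B_L)}\leqslant\epsilon,\qquad\|Z_\xi-e^{\mathrm i\xi\cdot\vartheta}\|_{L^2(B_L)}\leqslant\epsilon\quad(\xi\in\Xi).$$
*Then there are $\omega\in\mathbb R$ and $\phi\in\mathbb R^q$ with $|\omega-1|+|\phi|\leqslant C\epsilon$ such that*
$$\|Z_{j\beta}-e^{\mathrm iD^j(\omega y_\beta+\phi_\beta)}\|_{L^2(B_3)}\leqslant C\epsilon\qquad\text{for all }j,\beta.$$

**Proof.** We write $\approx$ for equality up to $C\epsilon$ in $L^2$.

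*Step 1: on $[-30,30]^q$, $e^{\mathrm iD^jv\cdot\vartheta}$ is close to a function of $v\cdot y$.* Let $\xi=D^jv$ and $\alpha=|\xi|\in[1,\sqrt qN]$. Rotate coordinates so that $\xi=\alpha e_1$ and $v'=e_2$. Put
$$Z=Z_\xi,\qquad Z'=Z_{\xi+v'},\qquad r=Z'-e^{\mathrm iy_2}Z .$$
Then $\|r\|_{L^2(B_L)}\leqslant3\epsilon$. Let $Y,Y'$ be the errors in the two wave relations, so $|Y|,|Y'|\leqslant\epsilon/N$.

Take derivatives in the variables $\tau=(\alpha y_1,y_2,\dots,y_q)$. Equality of the mixed derivatives of the potentials reads
$$\partial_\beta Z=\alpha\partial_1Y_\beta-\partial_\beta Y_1\quad(\beta\geqslant2),\qquad\frac{\alpha}{\sqrt{\alpha^2+1}}(\partial_2-\partial_1)Z'=\alpha\partial_1Y_2'-\partial_2Y_1'.$$
The definition of $r$ gives
$$\partial_1Z-\mathrm iZ=\partial_2Z-e^{-\mathrm i\tau_2}(\partial_2-\partial_1)(Z'-r).$$
Cover $B_{30\sqrt q}$, up to a null set, by $O(\alpha)$ disjoint boxes $Q\subset B_L$ which in the $\tau$ variables are translates of $(0,1)\times(-30\sqrt q,30\sqrt q)^{q-1}$. In these variables the three identities yield
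$$\|\nabla(e^{-\mathrm i\tau_1}Z)\|_{H^{-1}(Q)}\leqslant C\big(\epsilon+\|r\|_{L^2(Q)}\big).$$

By (F2), the same bound holds for the $L^2(Q)$ distance from $Z$ to a multiple of $e^{\mathrm i\tau_1}$. Sum the squares over the boxes and divide by the Jacobian $\alpha$. It follows that $e^{\mathrm i\xi\cdot\vartheta}\approx U(v\cdot y)$ on $B_{30\sqrt q}$ for some function $U$. We may take $|U|=1$, since projecting onto the unit circle at most doubles the error.

*Step 2: these functions are close to exponentials with a common frequency.* Fix $j$. By Step 1 there are unimodular $U_0,\dots,U_q$ such that, on $[-30,30]^q$,
$$e^{\mathrm iD^j\vartheta_\beta}\approx U_\beta(y_\beta),\qquad\prod_{\beta=1}^qU_\beta(y_\beta)\approx U_0(y_1+\dots+y_q).$$
Let $0\leqslant\sigma\leqslant10$. Comparing the last relation at $y+\sigma e_\beta$ and $y+\sigma e_1$ gives
$$U_\beta(y_\beta+\sigma)\overline{U_\beta(y_\beta)}\approx U_1(y_1+\sigma)\overline{U_1(y_1)}\qquad\text{on }[-20,20]^q.$$
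Let $\lambda(\sigma)$ be the mean of the right side. For $\beta\neq1$ the two sides depend on different variables, so both are close to $\lambda(\sigma)$. Thus, for all $\beta$ and $\sigma$,
$$U_\beta(\cdot+\sigma)\approx\lambda(\sigma)U_\beta\qquad\text{on }(-20,20). \tag{6}$$

The function $\lambda$ is continuous and $\lambda(0)=1$. By (6), $|\lambda|=1+O(\epsilon)$ and $\lambda(\sigma+\sigma')=\lambda(\sigma)\lambda(\sigma')+O(\epsilon)$ when $\sigma+\sigma'\leqslant10$. Write the continuous argument of $\lambda$ as $\omega_j\sigma+\psi(\sigma)$, with $\psi(0)=\psi(10)=0$. By continuity,
$$|\psi(\sigma+\sigma')-\psi(\sigma)-\psi(\sigma')|\leqslant\eta:=C\epsilon .$$

Let $|\psi|$ attain its maximum at $\sigma_0$, and put $\sigma_1=\min(\sigma_0,10-\sigma_0)$. Then $|\psi(\sigma_1)|\geqslant\max|\psi|-\eta$, while $2|\psi(\sigma_1)|\leqslant|\psi(2\sigma_1)|+\eta$. Hence $\max|\psi|\leqslant3\eta$, and (6) holds with $e^{\mathrm i\omega_j\sigma}$ in place of $\lambda(\sigma)$. Integrating its squared error in $\sigma$ shows that $U_\beta(y)e^{-\mathrm i\omega_jy}$ has variance $O(\epsilon^2)$ on $(-5,5)$. So there are real $\phi_{j\beta}$ with
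$$e^{\mathrm iD^j\vartheta_\beta}\approx e^{\mathrm i(\omega_jy_\beta+\phi_{j\beta})}\qquad\text{on }[-5,5]^q. \tag{7}$$

*Step 3: comparison of the levels.* For real $\omega,\phi$,
$$\int_{-5}^5|e^{\mathrm i(\omega y+\phi)}-1|^2dy=20\Big(1-\cos\phi\,\frac{\sin5\omega}{5\omega}\Big)\geqslant\frac1C\min\{1,\ \omega^2+\operatorname{dist}(\phi,2\pi\mathbb Z)^2\}.$$
Compare (7) for $j=0$ with $\vartheta\approx y$. Also compare the $D$-th power of (7) at level $j$ with (7) at level $j+1$, where the error is $CD\epsilon\leqslant C\epsilon_0$. Choosing the phases successively modulo $2\pi$, we obtain
$$|\omega_0-1|+|\phi_{0\beta}|\leqslant C\epsilon,\qquad|\omega_{j+1}-D\omega_j|+|\phi_{j+1,\beta}-D\phi_{j\beta}|\leqslant CD\epsilon .$$
Put $\omega=\omega_k/N$ and $\phi_\beta=\phi_{k\beta}/N$. Summing a geometric series gives $|\omega_j-D^j\omega|+|\phi_{j\beta}-D^j\phi_\beta|\leqslant C\epsilon$ for every $j$. Together with (7), this proves the lemma. ∎

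Define
$$S(y)=\frac{y}{\sqrt{1+|y|^2}},\qquad E(y)=\big(S(y),(e^{\mathrm i\xi\cdot y})_{\xi\in\Xi}\big)\in\mathbb R^q\times\mathbb C^\Xi .$$
The next lemma reads $g(y)$ from $E(y)$ with Lipschitz constant $O(D)$, although $g$ varies at scale $1/N$.

**Lemma 3.** *There is a smooth map $\Phi(s,Z)\in\mathbb R^{3q}$, depending only on $s$ and the $Z_{j\beta}$, such that $\Phi\circ E=g$, $|\Phi|\leqslant C$, $|\nabla\Phi|\leqslant CD$, and $\Phi=0$ for $s\notin S(B_2)$.*

**Proof.** For real $|y|\leqslant\pi$ we have $|y|\leqslant\frac\pi2|e^{\mathrm iy}-1|$. By induction on $j$, for such $y$,
$$|e^{\mathrm iD^jy}-1|\leqslant2/D\ \text{ for all }0\leqslant j<k\quad\Longrightarrow\quad|y|\leqslant\pi/N. \tag{8}$$
Let $\psi$ be a cutoff on $\mathbb C$, equal to $1$ on the disc of radius $\frac12$ and supported in the unit disc. Put
$$\Psi(Z)=\rho_0(\arg Z_{k1},\dots,\arg Z_{kq})\prod_\beta\Big[\psi\big(2(Z_{k\beta}-1)\big)\prod_{j<k}\psi\big(D(Z_{j\beta}-1)\big)\Big].$$
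This function is smooth and bounded, and $|\nabla\Psi|\leqslant CD$. By (8), $\Psi((e^{\mathrm i\xi\cdot y})_\xi)=\rho_0(Ny)$ on $[-\pi,\pi]^q$.

Let $\chi_1$ be a cutoff equal to $1$ on $S(B_1)$ and supported in $S(B_2)$. Define
$$\Phi_{\beta l}(s,Z)=\chi_1(s)\,\nu N^q\int\Psi\big((Z_\xi e^{-\mathrm i\xi\cdot\tau})_\xi\big)\,d\mu_{\beta l}(\tau).$$
Then $\Phi\circ E=g$. For fixed $Z$, (8) confines the contributing $\tau$ to a set of diameter $O(1/N)$, which has $\mu_{\beta l}$-measure $O(N^{-q}/\nu)$. Both bounds follow. ∎

We now assemble a local problem. Its state $x$ consists of one potential for each of the waves $Z_\xi$, $d_{\beta l}$ and $a_\beta$. Its control is $u=(U,s,Z,d,a)$, and its dynamics are $\nabla x=U$. A complex quantity counts as two real ones.

Put $R=N^{-1/q}$. Let $\ell_i(t,u)$ run through the following functions:

1. the real components of $\pm(U_W-Wv)$, for each wave $W$, where $v$ is its direction and $U_W$ is the corresponding row of $U$;
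2. $a_\beta-\sum_ld_{\beta l}$ for each $\beta$, and $-N^{-1}\sum_\beta a_\beta$;
3. the components of $\pm\big(\sqrt{R^2+|t|^2}\,s-t\big)$;
4. $\pm u^\alpha-10q$, for each real coordinate $u^\alpha$ of $u$.

They are affine in $u$. Their number and the $C^1(B_3)$ bounds of their coefficients do not depend on $D$.

Let $\Delta(s,Z)$ be the regularized distance to $E(\overline{B_{4L}})$. Fix three cutoffs:

- $\chi_0(u)$, equal to $1$ for $|u|_\infty\leqslant10q+1$;
- $\chi(s)$, equal to $1$ on $S(B_{2L})$ and supported in $S(B_{3L})$;
- $\zeta(t)$, equal to $1$ on $B_{1/2}$ and supported in $B_1$.

The local cost is
$$f(u)=\chi_0(u)\Big[\chi(s)\big(\Delta(s,Z)^2+D^{-7}|d|^2\big)+D^{-5}\Phi(s,Z)\cdot d\Big].$$
It is bounded in $C^1$, uniformly in $D$.

**Lemma 4.** *For all sufficiently large $D$ the following hold.*

*(a) If $\nabla x=U$ and all $\ell_i\leqslant\kappa$ almost everywhere on $B_1$, where $\kappa\geqslant0$ is a constant, then $\int\zeta f(u)\,dt\geqslant-C\kappa$.*

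*(b) There is a smooth pair on $B_3$, bounded by $C$, with $\nabla x=U$, all $\ell_i\leqslant0$, and $f(u)\equiv0$.*

*(c) There is a smooth pair on $B_3$, bounded by $C$, with $\nabla x=U$ and*
$$\int_{B_3}\max_i\ell_i^+\,dt\leqslant CN^{-q-2},\qquad\int\zeta f(u)\,dt\leqslant-N^{-1-6/k}.$$

**Proof.** (a) We may assume $\kappa>0$. We have $f\geqslant-CD^{-5}$, and $f<0$ only where $|s|<2/\sqrt5$. By the third group of constraints, $|t|\leqslant C(R+\kappa)$ at such points. If $N\kappa\geqslant D^{-2}$, this already gives
$$\int\zeta f\geqslant-CD^{-5}\min(1,R+\kappa)^q\geqslant-CD^{-5}(N^{-1}+\kappa)\geqslant-C\kappa .$$

Suppose $N\kappa<D^{-2}$, and use the variable $y=t/R$. All the waves are $C\kappa$-waves in $y$, and $|s-S(y)|\leqslant CN\kappa$. For large $D$, it follows that $\zeta\chi_0\chi=1$ for $y\in B_L$ and $\Phi(s,Z)=0$ for $y\notin B_3$. Below, $\|\cdot\|$ is the norm of $L^2(B_L,dy)$.

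Choose $\vartheta(y)\in\overline{B_{4L}}$ measurably so that $E(\vartheta(y))$ is nearest to $(s,Z)(y)$. Since $S^{-1}$ is Lipschitz on $S(\overline{B_{4L}})$, we have $|\vartheta-y|\leqslant C(\Delta+N\kappa)$. So the hypotheses of Lemma 2, except possibly smallness, hold with $\epsilon=C(\|\Delta\|+N\kappa)$. We claim that
$$\int_{B_3}\Phi(s,Z)\cdot d\,dy\geqslant-CD\epsilon\|d\|-CN\kappa. \tag{9}$$

If $\epsilon>\epsilon_0/D$, this follows from $|\Phi|\leqslant C$. Otherwise, Lemmas 2 and 3 give
$$\|\Phi(s,Z)-g(\omega y+\phi)\|_{L^2(B_3)}\leqslant CD\epsilon .$$
In the variable $\omega y+\phi$, the pair $(d,a)$ is a $C\kappa$-system on $B_1$ with $\sum a_\beta\geqslant-N\kappa$. Lemma 1(i) gives $\int g(\omega y+\phi)\cdot d\,dy\geqslant-CN\kappa$, and (9) follows.

Finally, $dt=dy/N$ and $\|d\|\leqslant C$. Hence, for large $D$,
$$N\int\zeta f\,dt\geqslant\|\Delta\|^2+D^{-7}\|d\|^2-CD^{-4}\|\Delta\|\|d\|-CN\kappa\geqslant-CN\kappa .$$

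(b) Take $(s,Z)=E(t/R)$, $d=0$ and $a=0$, with exact potentials vanishing at the origin.

(c) Keep $(s,Z)$ and take $(d,a)=(\tilde d,\tilde a)(t/R)$, again with exact potentials. Only the constraint $-N^{-1}\sum a_\beta\leqslant0$ fails. It fails by at most $3q/N$, on a set of measure at most $(2hR)^q\leqslant N^{-q-1}$. By (F1), $\nu\geqslant1/D$ for large $D$. Therefore
$$N\int\zeta f\,dt=-3q\nu D^{-5}+O(D^{-7})\leqslant-D^{-6}.\qquad∎$$

**Proof of Theorem 2.** Fix $k$ with $\theta(q+2)>1+7/k$.

*The problem.* Let $B^*$ be the ball of radius $\frac14$ about the centre of $\Omega$. Let $\zeta_0$ be a cutoff equal to $1$ on $B^*$ and supported in the interior of $\Omega$. Choose disjoint balls $\tau_j+B_{3r_j}\subset B^*$, $j\geqslant1$, and put
$$t^{(j)}=(t-\tau_j)/r_j,\qquad b_j=4^{-j}r_j .$$
Choose integers $D_j\geqslant1/(b_jr_j^q)$ for which Lemma 4 holds. Let $N_j=D_j^k$, and let $\ell_i^j$ and $f^j$ be the corresponding local data.

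Add a scalar state $\kappa$ and a control $\pi\in\mathbb R^q$. The dynamics are $\nabla x=U$ and $\nabla\kappa=\pi$. The inequality constraints are
$$\sum_jb_j\,\zeta(t^{(j)}/2)\,\ell_i^j(t^{(j)},2^ju)\leqslant\kappa\quad\text{for all }i,\qquad\pm\zeta_0(t)\pi_\beta\leqslant\kappa\quad\text{for all }\beta, \tag{10}$$
together with the requirement that every coordinate of the state and the control lie in $[-M,M]$. The cost is
$$f^L=C_1\zeta_0(t)\kappa+\sum_jb_j\,\zeta(t^{(j)})f^j(2^ju),\qquad f^U=f^L+1 .$$
At both corners we prescribe $x=0$ and $\kappa=\kappa_0$.

The $j$-th term of the cost, and the coefficients of the $j$-th term in (10), are $O(2^{-j})$ in $C^1$. So (H1), (H2) and (H4) hold. For large $\kappa_0$ and $M>\kappa_0$, the pair with $\kappa\equiv\kappa_0$ and all other coordinates zero satisfies (H3).

*A lower bound for the cost.* A feasible pair has $\kappa\geqslant0$, and $|\partial_\beta\kappa|\leqslant\kappa$ on $B^*$. By Gronwall's inequality,
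$$\bar\kappa:=\sup_{B^*}\kappa\leqslant C\int\zeta_0\kappa .$$
In the variable $t^{(j)}$, the pair $(2^jx/r_j,\,2^ju)$ satisfies the hypothesis of Lemma 4(a) with the constant $\bar\kappa/b_j$. So the $j$-th term contributes at least $-Cr_j^q\bar\kappa$ to $F^L$. Since $\sum r_j^q\leqslant1$, we can fix $C_1$ so that $F^L\geqslant0$ on all feasible pairs.

*An LU-optimal solution.* Let $\zeta_1$ be a cutoff equal to $1$ on $B_2$ and supported in $B_3$. Let $(x^j,u^j)$ be the pair of Lemma 4(b) for $D_j$. Put
$$x=\sum_j2^{-j}r_j(\zeta_1x^j)(t^{(j)}),\qquad U=\nabla x,$$
and take the other components of $u$ from $\sum_j2^{-j}(\zeta_1u^j)(t^{(j)})$. Let $\kappa\geqslant0$ be smooth, zero near the support of $\zeta_0$ and equal to $\kappa_0$ at the corners, and let $\pi=\nabla\kappa$.

The resulting pair $\bar z$ has a $C^1$ state and a continuous control. It is feasible for large $M$, and $F(\bar z)=[0,1]$. Hence it is LU-optimal.

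*Failure of exactness.* Obtain $z_j$ from $\bar z$ by using the pair of Lemma 4(c) in the $j$-th term. These pairs are uniformly bounded, so we may fix $M$ large enough for all of them. Since $w$ is bounded on $B^*$,
$$\Pi(z_j)\leqslant CN_j^{-q-2},\qquad F^L(z_j)\leqslant-b_jr_j^qN_j^{-1-6/k}\leqslant-N_j^{-1-7/k}.$$
By the choice of $k$, for every $c>0$ and all large $j$ we have $P_{\theta,c}(z_j)\prec_{LU}P_{\theta,c}(\bar z)$. ∎

## 4. Illustrative examples

The first example settles the convex case. It uses the familiar concentration of a state-constraint multiplier at a point.

**Example 1.** Let $\theta>1/(q+1)$, and choose $0<\eta\leqslant1$ with $\theta\big(1+\frac q{1+\eta}\big)>1$. Let $t^*$ be the centre of $\Omega$ and let $\bar t$ be the mean of the coordinates of $t$. For a scalar state, impose
$$\nabla x=u,\quad0\leqslant u_\beta\leqslant1,\quad-|t-t^*|^{1+\eta}\leqslant x\leqslant1,\quad x(t_0)=-\tfrac18,\quad x(t_1)=\tfrac14 .$$
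Take $f^L=\zeta(t)x$ and $f^U=f^L+1$, where $\zeta$ is now a smooth probability density supported in $(\frac12,\frac34)^q$. Since $|t-t^*|^{1+\eta}\geqslant2(\bar t-\frac12)^2$, the state $\frac38\bar t-\frac18$ satisfies (H3). A feasible state is nondecreasing in each variable and has $x(t^*)\geqslant0$. Thus $F^L\geqslant0$ on feasible pairs.

For small $\gamma\geqslant0$, let $z^\gamma=(x,\nabla x)$, where $x$ is the piecewise linear function of $\bar t$ with values $-\frac18,-\gamma,-\gamma,\frac14$ at $0,\frac14,\frac34,1$. Then $z^0$ is feasible and LU-optimal, while
$$F^L(z^\gamma)=-\gamma,\qquad\Pi(z^\gamma)\leqslant C\gamma^{1+q/(1+\eta)}.$$
So the penalty is not exact of order $\theta$, although the cost is affine.

The second example concerns the pure inclusion $\nabla x\in K$.

**Example 2.** Let $\varphi(\sigma)=0$ for $\sigma\leqslant0$ and $\varphi(\sigma)=\exp(-\log^2\sigma)$ for $0<\sigma\leqslant1/e$, continued along its tangent beyond $1/e$. This function is convex and nondecreasing. Let $K\subset\mathbb R^{5q\times q}$ consist of the matrices with rows $d_{\beta l}v_{\beta l}$, $a_\beta e_\beta$ and $\lambda e_\beta$, where all the parameters lie in $[-1,1]$ and
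$$a_\beta\leqslant\sum_ld_{\beta l}\quad\text{for all }\beta,\qquad\varphi\Big(-\sum_\beta a_\beta\Big)\leqslant\lambda .$$
This one compact convex set shows that the exponent in (1) is optimal.

**Theorem 3.** *Let $q\geqslant2$, let $\gamma>0$ be small, and put $\Lambda=\log(1/\gamma)$. There is a Lipschitz $x:\mathbb R^q\to\mathbb R^{5q}$ with*
$$\int\operatorname{dist}(\nabla x,K)\leqslant\gamma^{q+1}e^{C\sqrt\Lambda}$$
*such that every Lipschitz $\hat x$ with $\operatorname{dist}(\nabla\hat x,K)\leqslant\gamma$ almost everywhere satisfies $|\{\hat x\neq x\}|\geqslant e^{-C\sqrt\Lambda}$.*

**Proof.** Define $A$ by $\varphi(A)=\gamma\Lambda^2$, and put $N=\lfloor A/(\gamma\Lambda)\rfloor$. Then $A\to0$ as $\gamma\to0$, $A\geqslant e^{-\sqrt\Lambda}$, and $\varphi(3qA)\leqslant\gamma e^{C\sqrt\Lambda}$. Let $x$ consist of the potentials of $A(\tilde d,\tilde a)$, followed by $q$ zero components. By Lemma 1(ii),
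$$\int\operatorname{dist}(\nabla x,K)\leqslant C\varphi(3qA)N^{-q}\leqslant\gamma^{q+1}e^{C\sqrt\Lambda}.$$

Given $\hat x$, let $(d,a,\lambda)(y)$ be the parameters of the point of $K$ nearest to $\nabla\hat x(y)$. Then $(d,a)$ is a $\gamma$-system. Put $\Sigma=\{\hat x\neq x\}$. We may assume $|\Sigma|\leqslant1$. Almost everywhere off $\Sigma$, we have $|\lambda|+|d-A\tilde d|\leqslant C\gamma$.

The last $q$ components of $\hat x$ have gradient $\lambda I+Y$ with $|Y|\leqslant\gamma$. Hence
$$\partial_i\lambda=\partial_jY_{ji}-\partial_iY_{jj}\qquad(j\neq i).$$
Put $\lambda_r=\int\lambda(ry)\rho_0(y)\,dy$. The function $\rho_0-2^{-q}\rho_0(\cdot/2)$ has integral zero, so it is the divergence of a smooth compactly supported field. Two integrations by parts give $|\lambda_r-\lambda_{2r}|\leqslant C\gamma$. Also $\lambda_r\leqslant C\gamma$ for $r\geqslant1/\gamma$, because $|\Sigma|\leqslant1$. Therefore $\lambda_{1/N}\leqslant C\gamma\Lambda<\varphi(A)$.

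Jensen's inequality now gives $\sum_\beta(a_\beta*\rho)(0)\geqslant-A$. Since $N\gamma\leqslant A/\Lambda$, Lemma 1(i) gives $\int g\cdot d\geqslant-2\nu A$. With Lemma 1(ii),
$$\nu A\leqslant\int g\cdot(d-A\tilde d)\leqslant C|\Sigma|+C\nu\gamma .$$
Thus $|\Sigma|\geqslant\nu A/C\geqslant e^{-C\sqrt\Lambda}$. ∎

## 5. The choice of the parameter in the ordinary minimax penalty method

The results also determine how large the parameter must be when no fractional power is used. Let $\varepsilon(c)$ be the infimum of all $\varepsilon\geqslant0$ such that every admissible $z$ admits a feasible $\hat z$ with
$$F(\hat z)\preceq_{LU}F(z)+c\,\Pi(z)+\varepsilon .$$
This measures how far the penalized costs can fall below the feasible ones.

**Corollary 1.** *Under (H1)–(H4), $\varepsilon(c)=O(c^{-1/(q+1)})$ as $c\to\infty$. For convex costs, $\varepsilon(c)=O(c^{-1/q})$. Neither exponent can be improved over the corresponding class.*

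**Proof.** For $\theta<1$, estimate (2) gives
$$\varepsilon(c)\leqslant\sup_{\epsilon\geqslant0}\big(C\epsilon+C\epsilon^\theta-c\epsilon\big)=O\big(c^{-\theta/(1-\theta)}\big).$$
Conversely, suppose that this rate holds for $c\geqslant c_0$. Taking $c=c_0+\Pi(z)^{\theta-1}$ for an infeasible $z$ recovers (2), and hence exactness of order $\theta$. The corollary now follows from Theorems 1 and 2 and Example 1. ∎

## 6. Conclusions

Under (H1)–(H4), the minimax penalty needs neither invexity nor Lagrange multipliers to be exact, provided that a term of order $1/(q+2)$ is added. No larger order works for the whole class. For convex costs the optimal order is $1/(q+1)$. So, in the worst case, nonconvexity costs the ordinary method one further power of $1/\varepsilon$ in the penalty parameter.

The problems in Theorem 2 have mixed constraints with $C^1$ coefficients, and their dimension grows as $\theta$ approaches $1/(q+2)$. The best order for nonconvex costs with a fixed number of states, or with real-analytic data, is not determined here.
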